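\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sh}{\mathbin{\sqcup\mkern-3mu\sqcup}}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\evol}{evol}

\begin{document}

\title[Growth conditions and exponentials for feedback groups]{Growth Conditions and the Exponential Function for Output Feedback Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

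\begin{abstract}
The output feedback group of locally convergent Chen--Fliess series is known to be an analytic Lie group in its Silva topology. Here the factorial in the defining growth bound is replaced by an arbitrary positive weight on words. Whenever the resulting set is closed under group inversion, it is shown to be a $C^0$-regular analytic Lie group, and its exponential function either is a global analytic diffeomorphism or has an image with empty interior. For weights that depend only on letter counts and are compatible with the shuffle inverse, explicit necessary and sufficient conditions are given both for the group property and for the first alternative. In particular, Gevrey order $s_0$ in the drift letter and $s_i$ in the input letters gives a Lie group exactly when $1\le s_i\le s_0$ for all $i\ge1$, and this group is locally exponential exactly when $s_i+1\le s_0$ for all $i\geq 1$. The locally convergent group is therefore regular but not locally exponential. Its logarithms and roots lose at most one factorial in the drift letter, and this is optimal among groups defined by letter counts. A scalar bilinear system is exhibited which has no locally convergent iterate of non-integer order.
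\end{abstract}

\maketitle

\noindent\textbf{MSC2020}: 93C10 (primary), 22E65, 46A13, 37F10, 16T30
\smallskip

\noindent\textbf{Keywords}: Chen--Fliess series, output feedback group, Silva space, regular Lie group, exponential function, Gevrey class, fractional iteration

\tableofcontents

\section{Introduction}

Closing a feedback loop around a nonlinear system amounts to inverting an operator of the form $I+F_c$. When $F_c$ is a \emph{Chen--Fliess series} \cite{Fli81}, such operators can be composed and inverted directly in terms of their generating series $c$. The resulting \emph{output feedback group} \cite{GDE14} is a purely formal object. Analysis enters through a bound on the coefficients,
\begin{equation}\label{eq:growth}
|(c,\eta)|\le KM^{|\eta|}w(\eta)\quad\text{for all words }\eta,
\end{equation}
where $w$ is a fixed weight, and the constants $K,M$ may depend on $c$. The standard choice $w(\eta)=|\eta|!$ gives the \emph{locally convergent} series. These are preserved by feedback \cite{TG12,GDE14} and so define a subgroup $G_{LC}$. Gray, Palmstr{\o}m and Schmeding proved that $G_{LC}$ is an analytic Lie group in its Silva topology \cite[Theorem 5.1]{GPS}. They left open whether it is regular, that is, whether curves in its Lie algebra can be integrated, smoothly in the curve, without leaving the group.

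The main goal of this paper is to determine how far that theorem extends and how much can be added to its conclusion. For which weights does \eqref{eq:growth} define a Lie group? Is the group regular? When does it have exponential coordinates, so that a feedback transformation has an infinitesimal generator and can be split into identical small steps of the same growth class?

Three levels of generality will be considered. First the weight is arbitrary. It is shown that closure under inversion alone produces a $C^0$-regular analytic Lie group (Theorem~\ref{th:Lie}). The case $w(\eta)=|\eta|!$ contains the theorem of \cite{GPS} and settles the problem posed there. The exponential function of any such group either is a global diffeomorphism or has an image without interior points (Theorem~\ref{th:alternative}). Next the weight is assumed to depend only on how often each letter occurs. If the class is also closed under the shuffle inverse, then one inequality characterizes the group property (Theorem~\ref{th:symmetric}), and the same inequality with an extra factorial characterizes the existence of exponential coordinates (Theorem~\ref{th:exponential}). For weights depending only on word length, and for Gevrey weights with a separate order for each letter, no hypothesis on the shuffle inverse is needed (Theorem~\ref{th:length} and Corollaries~\ref{co:Gevrey} and~\ref{co:LC}). Finally, $G_{LC}$ itself is examined. Its elements without roots are dense, and the least group defined by letter counts which contains all of its square roots is identified (Corollary~\ref{co:LC}). The obstruction is already present in the system $\dot z=zu$, $z(0)=1$, $y=u+a+\lambda z$ for any $a,\lambda\ne0$ (Theorem~\ref{th:bilinear}).

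Several earlier works are closely related. Dahmen and Schmeding \cite{DS20}, extending \cite{BS16}, construct Lie groups of Hopf algebra characters with controlled growth. They assume estimates on the coproduct and antipode, and their regularity theorem requires an additional linear bound on the coproduct. For ultradifferentiable functions, the equivalence of stability under inversion, composition and flows is proved in \cite{RS16}, see also \cite{Poe16}. Section~\ref{sec:Lie} can be viewed as a counterpart for Chen--Fliess series. For diffeomorphisms of $(\C^n,0)$ tangent to the identity, the exponential is a bijection on Gevrey classes of sufficiently high order \cite{BL}, while the divergence of the fractional iterates of $\ee^y-1$ goes back to Baker \cite{Bak58}. These are the models for Sections~\ref{sec:exp} and~\ref{sec:bilinear}. They do not apply directly, since feedback transformations act on input functions rather than on a finite-dimensional space. The use of Bernstein's inequality in Theorem~\ref{th:alternative} follows the method of Ilyashenko and P\'erez-Marco \cite{PM01}. Divergence caused by the poles of $1/(\ee^x-1)$, which underlies Lemma~\ref{le:random}, is familiar from Magnus type expansions \cite{BLM23}.

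\section{Preliminaries}

Throughout, $\K$ is $\R$ or $\C$, and $m\ge1$. The notions of infinite-dimensional calculus used below are collected in Appendix~\ref{app}.

\subsection{Chen--Fliess series and growth conditions}

Let $X^\ast$ be the set of words over $X=\{x_0,\ldots,x_m\}$. Here $x_0$ is the \emph{drift letter}, and the others are \emph{input letters}. A word $\eta$ has length $|\eta|$ and letter count $\nu(\eta)=(|\eta|_{x_0},\ldots,|\eta|_{x_m})\in\N_0^{m+1}$. Write $\A=\K\langle\langle X\rangle\rangle$, and let $\one$ be the series given by the empty word $\emptyset$. A series $c=\sum_\eta(c,\eta)\eta\in\A^\ell$ has components $c[i]$, and $\mathbf e_i$ denotes the $i$-th unit vector of $\K^\ell$, which carries the maximum norm. The Chen--Fliess series of $c$ is $F_c[u]=\sum_\eta(c,\eta)E_\eta[u]$, where
\[
E_\emptyset[u]=1,\qquad E_{x_i\eta}[u](t)=\int_0^tu_i(\tau)E_\eta[u](\tau)\,d\tau,\qquad u_0=1.
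\]
Pointwise multiplication of outputs corresponds to the shuffle product $\sh$ \cite{Fli81}. The left shifts $L_i$, given by $(L_ic,\eta)=(c,x_i\eta)$, are derivations of this product. A series is \emph{proper} if $(c,\emptyset)=0$, and then $(\one-c)^{\sh-1}=\sum_{k\ge0}c^{\sh k}$.

The series $|c|$ is obtained by taking absolute values of all coefficients of all components of $c$. For real series, $c\preceq d$ means that the inequality holds for every coefficient of every component.

\begin{definition}
A \emph{weight} is any function $w\colon X^\ast\to(0,\infty)$, normalized by $w(\emptyset)=1$. For $M>0$ let $\A^\ell_{w,M}$ be the Banach space of series with finite norm
\[
\|c\|_{w,M}=\sup_{\eta}\frac{|(c,\eta)|}{M^{|\eta|}w(\eta)}.
\]
The union $\A_w^\ell$ of these spaces carries the locally convex inductive limit topology. The \emph{maximal series} $b^w_{K,M}$ is the series all of whose components equal $\sum_\eta KM^{|\eta|}w(\eta)\eta$, where $K>0$. When $w(\eta)=|\eta|!$ the notation $\A^\ell_{LC}$ and $\bar b_{K,M}$ is used.
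\end{definition}

Rescaling the coefficients gives an isomorphism $\A_w^\ell\cong\A_{LC}^\ell$. Hence $\A_w^\ell$ is a Silva space, and the complex space is the complexification of the real one \cite[Sections 3 and 4]{GPS}. In particular, it is complete and sequential, and each bounded subset is bounded in some $\A_{w,M}^\ell$ \cite{Yos57}.

\begin{lemma}\label{le:Silva}
Let $w$ be a weight.
\begin{enumerate}
\item A set is bounded in $\A_w^\ell$ if and only if its elements satisfy $|c|\preceq b$ for one maximal series $b$. On such a set the topology is that of coefficientwise convergence.
\item The topology of $\A_w^\ell$ is generated by seminorms of the form $q(c)=\sup_\eta\varrho_\eta|(c,\eta)|$ with $\varrho_\eta\ge0$.
\item Suppose each coefficient of $\Phi\colon\A^k\to\A^\ell$ is a real polynomial in finitely many coefficients of the argument. If, for $\K=\C$, $\Phi$ maps bounded subsets of $\A_w^k$ to bounded subsets of $\A_w^\ell$, then $\Phi\colon\A_w^k\to\A_w^\ell$ is analytic over both fields.
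\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first claim restates the description of bounded sets above. If $\|c\|_{w,M}\le K$, then words of length at least $n$ contribute at most $2^{-n}K$ to $\|c\|_{w,2M}$. This gives the second claim.

(2) Given a continuous seminorm $p$, set $\varrho_\eta=(2m+2)^{|\eta|}\sum_ip(\mathbf e_i\eta)$. For every $M$ there is an $A$ with $p\le A\|\cdot\|_{w,(2m+2)M}$, and thus $q\le\ell A\|\cdot\|_{w,M}$. So $q$ is continuous. By (1) the truncations of $c$ converge to $c$, whence $p(c)\le\sum_\eta(2m+2)^{-|\eta|}q(c)=2q(c)$.

(3) Let $\K=\C$. The image of a convergent sequence is bounded and converges coefficientwise. By (1), $\Phi$ is sequentially continuous, hence continuous. It is holomorphic by Lemma~\ref{le:weak}, and so its restriction to real series is real analytic.
\end{proof}

\subsection{The output feedback group}

For $d\in\A^m$ define the linear operator $T_d$ on $\A$, word by word, by
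\begin{equation}\label{eq:T}
T_d\one=\one,\qquad T_d(x_if)=x_iT_df+x_0(d[i]\sh T_df),
\end{equation}
where $d[0]=0$. It acts componentwise on $\A^m$. Thus $T_dc$ is the mixed composition product, which generates $F_c\circ(I+F_d)$. With $\delta$ standing for the identity operator, the set $G=\delta+\A^m$ is a group under
\[
(\delta+c)\circ(\delta+d)=\delta+d+T_dc
\]
\cite[Theorem 2]{GDE14}. The objects of study are the subsets $G_w=\delta+\A_w^m$, viewed as manifolds with the global chart $\delta+c\mapsto c$.

From \eqref{eq:T} one has $L_iT_d=T_dL_i$ for $i\ge1$ and $L_0T_df=T_dL_0f+\sum_{i\ge1}d[i]\sh T_dL_if$. Since the $L_i$ are derivations, induction on word length gives the known identity $T_d(f\sh g)=T_df\sh T_dg$.

Write $T_d=\sum_{k\ge0}T_d^{(k)}$ with $T_d^{(k)}$ homogeneous of degree $k$ in $d$. Then $T_d^{(0)}=I$, and $D_d:=T_d^{(1)}$ is right multiplication in the pre-Lie algebra of \cite{Foi15}, that is, $D_dc=c\lhd d$. For $\sigma,\tau\in\N_0^{m+1}$ write
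\[
\sigma\to_k\tau\quad\text{if}\quad|\sigma|=|\tau|,\quad\tau_0=\sigma_0+k,\quad\text{and}\quad\tau_i\le\sigma_i\ \text{ for }i\ge1,
\]
where $|\sigma|=\sum_i\sigma_i$. In other words, $k$ input letters have been turned into drift letters. By \eqref{eq:T}, $(T_d^{(k)}f,\eta)$ is a finite sum, with nonnegative coefficients, of products $(f,\xi_0)(d[j_1],\xi_1)\cdots(d[j_k],\xi_k)$ in which
\begin{equation}\label{eq:graded}
\nu(\xi_0)+\cdots+\nu(\xi_k)\to_k\nu(\eta).
\end{equation}
If $k\ge1$, each $\xi_l$ has fewer drift letters than $\eta$. Therefore all power series in $D_d$ or $T_d-I$ are coefficientwise finite.

\begin{definition}
A map $\Phi\colon\A^m\to\A^m$ is \emph{graded} if each $(\Phi(c)[i],\eta)$ is a real linear combination of monomials $\prod_{l=0}^k(c[j_l],\xi_l)$ satisfying \eqref{eq:graded}. It is \emph{positive} if these combinations have nonnegative coefficients. The homogeneous part of $\Phi$ of degree $k+1$ is denoted by $\Phi_k$.
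\end{definition}

For graded $\Phi$, the polynomial $(\Phi(c)[i],\eta)$ has degree at most $|\eta|+1$ and involves only words of length at most $|\eta|$. The relations $\to_k$ can be added and chained, with the indices $k$ adding up. Hence, if $\Phi$ and $\Psi$ are graded (and positive), so is $c\mapsto T^{(j)}_{\Psi(c)}\Phi(c)$.

By induction on the number of drift letters, the equation $d=T_dc$ has a unique solution $d=J(c)$, and $J$ is a positive graded map. The group law gives
\begin{equation}\label{eq:J}
(\delta-c)^{\circ-1}=\delta+J(c).
\end{equation}
Two further graded maps, the first of them positive, are
\[
\Exp(v)=\sum_{k\ge0}\frac{D_v^kv}{(k+1)!},\qquad \Log(c)=\sum_{n\ge0}\frac{(-1)^n}{n+1}(T_c-I)^nc.
\]
The next lemma belongs to the formal calculus of pre-Lie algebras \cite{AG81}. A proof is included for completeness.

\begin{lemma}\label{le:formal}
For $v\in\A^m$ the map $t\mapsto\delta+\Exp(tv)$ is a homomorphism $\K\to G$, and $T_{\Exp(tv)}=\ee^{tD_v}$. The map $\Exp$ is a bijection of $\A^m$ with inverse $\Log$. If $v=\Log c$ and $\theta\in\K$, then $P_\theta(c):=\Exp(\theta v)$ satisfies
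\begin{equation}\label{eq:P}
P_\theta(c)=\phi_\theta(D_v)c=\sum_{n\ge1}\binom{\theta}{n}(T_c-I)^{n-1}c,\qquad \phi_\theta(x):=\frac{\ee^{\theta x}-1}{\ee^x-1}.
\end{equation}
\end{lemma}

\begin{proof}
The curve $\gamma(t)=\Exp(tv)=\int_0^t\ee^{sD_v}v\,ds$ has polynomial coefficients and solves $\dot\gamma=v+D_v\gamma$. The right-hand side is the derivative of $(\delta+\gamma)\circ(\delta+sv)$ at $s=0$. By associativity, every left translate $\gamma(t)+T_{\gamma(t)}f$ solves the same equation. Subtracting gives $\frac{d}{dt}T_{\gamma(t)}f=D_vT_{\gamma(t)}f$, so that $T_{\gamma(t)}=\ee^{tD_v}$. It follows that $\gamma(t)+T_{\gamma(t)}\gamma(s)=\gamma(s+t)$.

The difference $(\Exp v,\eta)-(v,\eta)$ involves only words with fewer drift letters than $\eta$, so $\Exp$ is bijective. If $c=\Exp v$, then $T_c=\ee^{D_v}$ and
\[
v=\frac{D_v}{\ee^{D_v}-I}\,c=\frac{\log T_c}{T_c-I}\,c=\Log c.
\]
Applying $(\ee^{\theta D_v}-I)/D_v$ to $v$ gives \eqref{eq:P}.
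\end{proof}

The element $\delta+P_\theta(c)$ is the \emph{iterate of order $\theta$} of $\delta+c$. By the lemma, $\delta+P_{1/r}(c)$ is the only $r$-th root of $\delta+c$ in $G$.

\section{Majorants for the group operations}

In this section the group product, the exponential and the logarithm are all estimated in terms of the single map $J$. No weight is involved. The second and third estimates below express the fact that, for nonnegative series, the exact flow lies between the explicit and the implicit Euler step.

\begin{lemma}\label{le:majorant}
Let $b,c,d\in\A^m$ with $|c|\preceq b$ and $|d|\preceq b$. Then:
\begin{enumerate}
\item $|J(-c)|\preceq J(b)$ and $|d+T_dc|\preceq J(2b)$;
\item $|\Exp c|\preceq\Exp b\preceq J(b)$;
\item $|\Log c|\preceq\sum_{k\ge0}k!\,\Exp_k(4b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
On nonnegative series $T_df$ is increasing in both $d$ and $f$, and $f\preceq T_df$. In particular, $b\preceq J(b)$.

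(1) The first inequality holds because $J$ is positive. For the second,
\[
|d+T_dc|\preceq b+T_bb\preceq T_b(2b)\preceq T_{J(2b)}(2b)=J(2b).
\]

(2) The first inequality again follows from positivity. By Lemma~\ref{le:formal},
\[
\Exp b=\int_0^1\ee^{tD_b}b\,dt=\int_0^1T_{\Exp(tb)}b\,dt\preceq T_{\Exp b}\,b.
\]
Suppose $\Exp b\preceq J(b)$ holds at all words with fewer drift letters than $\eta$. Then at $\eta$ the right-hand side is at most $T_{J(b)}b=J(b)$. The claim follows by induction.

(3) Compare coefficients of $t^j$ in $T_{\Exp(tb)}f=\ee^{tD_b}f$ for $f\succeq0$. Since $\Exp(tb)$ equals $tb$ plus nonnegative terms of higher order, $T_b^{(j)}f\preceq D_b^jf/j!\preceq D_b^jf$. An integer $k\geq 0$ has at most $2^k$ compositions into positive parts. Therefore,
\begin{align*}
|\Log c|&\preceq\sum_{n\ge0}\ \sum_{k_1,\ldots,k_n\ge1}T_b^{(k_1)}\cdots T_b^{(k_n)}b\\
&\preceq\sum_{k\ge0}2^kD_b^kb=\sum_{k\ge0}2^k(k+1)!\,\Exp_k(b).
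\end{align*}
It remains to note that $2^k(k+1)\le4^{k+1}$.
\end{proof}

The only convergence result needed is the following one from \cite{TG12,GDE14,GDT14}. As optimal constants play no role here, a short proof suffices.

\begin{lemma}\label{le:LC}
The series $J(\bar b_{K,M})$ is locally convergent. So is $\sum_{k\ge0}c^{\sh k}$ for every proper $c\in\A_{LC}$.
\end{lemma}

\begin{proof}
A series $c$ is locally convergent exactly when $\mathcal N(c)=\sum_n\max_{|\eta|=n}|(c,\eta)|\,t^n/n!$ has positive radius of convergence. Coefficientwise in $t$ one has $\mathcal N(c\sh d)\preceq\mathcal N(c)\mathcal N(d)$ and $\mathcal N(x_0d)\preceq t\mathcal N(d)$. Thus $1/(1-\mathcal N(c))$ is a convergent majorant for the second claim.

For the first claim, put $S=x_0+\cdots+x_m$. Each component of $\bar b_{K,M}$ is $K\sum_nM^nS^{\sh n}$. Hence all components of $J(\bar b_{K,M})$ equal one series $d$, which satisfies $d=K\sum_nM^n(S+mx_0d)^{\sh n}$. By induction on the power of $t$, $\mathcal N(d)$ is majorized by the solution $y$ of $y=K/(1-Mt(1+my))$. This solution converges by the implicit function theorem.
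\end{proof}

\section{The Lie groups $(G_w,\circ,\delta)$}\label{sec:Lie}

It is shown first that the Lie group structure and its regularity follow from closure under inversion. This closure property is then translated into inequalities for the weight.

\subsection{Analyticity and regularity for arbitrary weights}

A Lie group with Lie algebra $\mathfrak g$ is \emph{$C^0$-regular} if, for each $v\in C([0,1],\mathfrak g)$, the left invariant equation $\dot g(t)=g(t).v(t)$ has a $C^1$ solution starting at the identity, and the map $\evol\colon v\mapsto g(1)$ is smooth for the topology of uniform convergence. This implies regularity in the sense of Milnor \cite{Nee06}.

\begin{theorem}\label{th:Lie}
For any weight $w$ the following are equivalent:
\begin{enumerate}
\item $G_w$ is closed under inversion in $G$;
\item $J(b)\in\A_w^m$ for every maximal series $b=b^w_{K,M}$;
\item $(G_w,\circ,\delta)$ is a $C^0$-regular analytic Lie group with analytic evolution map.
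\end{enumerate}
In this case the exponential function of $G_w$ is $v\mapsto\delta+\Exp v$, $v\in\A_w^m$.
\end{theorem}

\begin{proof}
Clearly (3) implies (1), and (1) implies (2) by \eqref{eq:J}. Assume (2), which does not depend on the field. The proof of (3) has three steps.

\textbf{Step 1:} \emph{Analyticity of the group operations.}
By Lemma~\ref{le:majorant}, the product, the inverse and $\Exp$ map bounded sets of complex series to bounded sets. They are analytic by Lemma~\ref{le:Silva}(3). So $G_w$ is an analytic Lie group, and Lemma~\ref{le:formal} identifies its exponential function. Differentiating the product shows that $(\delta+\gamma).v=v+D_v\gamma$, and that this expression is continuous in $(\gamma,v)\in\A_w^m\times\A_w^m$.

\textbf{Step 2:} \emph{Existence of the evolution.}
For $v\in C([0,1],\A_w^m)$ let $v^\ast$ be the coefficientwise supremum of the series $|v(t)|$. The image of $v$ is bounded, so $v^\ast\in\A_w^m$. The equation $\dot\gamma=v+D_v\gamma$, $\gamma(0)=0$ is solved coefficientwise by
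\begin{equation}\label{eq:Picard}
\gamma_v(t)=\sum_{k\ge0}\ \int_{0\le t_0\le\cdots\le t_k\le t}D_{v(t_k)}\cdots D_{v(t_1)}v(t_0)\,dt_0\cdots dt_k,
\end{equation}
where only finitely many $k$ contribute to each coefficient. The domain of integration has volume at most $1/(k+1)!$. Hence
\[
|\gamma_v(t)|\preceq\Exp(v^\ast)\in\A_w^m,\qquad t\in[0,1].
\]
By Lemma~\ref{le:Silva}(1), $\gamma_v$ is a continuous curve in $\A_w^m$. By Step 1 so is $v+D_v\gamma_v$. The integral of the latter curve exists since $\A_w^m$ is complete, and it has the same coefficients as $\gamma_v$. Thus $\delta+\gamma_v$ is a $C^1$ solution in $G_w$.

\textbf{Step 3:} \emph{Analyticity of the evolution map.}
Let $\K=\C$. Expanding \eqref{eq:Picard} multilinearly and estimating each term that contains $h$ gives
\[
|\gamma_{v+h}(1)-\gamma_v(1)|\preceq\Exp(v^\ast+h^\ast)-\Exp(v^\ast).
\]
The seminorms $q$ of Lemma~\ref{le:Silva}(2) satisfy $q(h^\ast)=\sup_tq(h(t))$. So $h^\ast\to0$ when $h\to0$ uniformly, and the right-hand side then tends to zero by the continuity of $\Exp$. Since each $q$ is monotone in the absolute values of the coefficients, $\evol$ is continuous. Each coefficient of $\gamma_v(1)$ is a continuous polynomial in $v$, so $\evol$ is holomorphic by Lemma~\ref{le:weak}. Restriction to real curves proves the real case.
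\end{proof}

By Lemma~\ref{le:LC} the theorem applies to $G_{LC}$, which answers the open problem in \cite[Section 5]{GPS} affirmatively.

\subsection{Explicit conditions on the weight}

\begin{definition}
A weight is \emph{symmetric} if $w(\eta)=|\eta|!\,\omega(\nu(\eta))$ for some $\omega\colon\N_0^{m+1}\to(0,\infty)$. It satisfies (M), respectively $(\mathrm S_r)$ for $r\in\{0,1\}$, if there is a constant $C\ge1$ such that, for all $k$,
\begin{align}
\omega(\sigma^1)\cdots\omega(\sigma^k)&\le C^{|\sigma|}\omega(\sigma)&&\text{whenever }\sigma=\sigma^1+\cdots+\sigma^k,\tag{M}\\
(k!)^r\,\omega(\sigma)&\le C^{|\sigma|}\omega(\tau)&&\text{whenever }\sigma\to_k\tau.\tag{$\mathrm S_r$}
\end{align}
\end{definition}

Note that $\omega(0)=1$. The next lemma reduces estimates for such weights to the locally convergent case $\omega=1$.

\begin{lemma}\label{le:transfer}
Let $w$ be a symmetric weight satisfying {\rm(M)} and $(\mathrm S_r)$ with constant $C$. For every positive graded map $\Phi$,
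\[
(k!)^r\,(\Phi_k(b^w_{K,M})[i],\eta)\le C^{2|\eta|}\omega(\nu(\eta))\,(\Phi_k(\bar b_{K,M})[i],\eta).
\]
\end{lemma}

\begin{proof}
The value of a monomial at $b^w_{K,M}$ is $\prod_{l=0}^k\omega(\nu(\xi_l))$ times its value at $\bar b_{K,M}$. Apply (M) to this factor, and then apply $(\mathrm S_r)$ to \eqref{eq:graded}.
\end{proof}

\begin{theorem}\label{th:symmetric}
Let $w$ be a symmetric weight.
\begin{enumerate}
\item $\A_w$ contains the shuffle inverse of each of its non proper elements if and only if {\rm(M)} holds.
\item If $G_w$ is closed under the group product, then $(\mathrm S_0)$ holds.
\item If {\rm(M)} and $(\mathrm S_0)$ hold, then $G_w$ is a $C^0$-regular analytic Lie group.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Let $b$ and $\bar b$ be the proper parts of the scalar series $b^w_{K,M}$ and $\bar b_{K,M}$. If (M) holds, then $(b^{\sh k},\eta)\le C^{|\eta|}\omega(\nu(\eta))(\bar b^{\sh k},\eta)$. So $\sum_kb^{\sh k}\in\A_w$ by Lemma~\ref{le:LC}, and this series majorizes $(\one-c)^{\sh-1}$ whenever $|c|\preceq b$.

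Conversely, take $K=M=1$ and assume $\sum_kb^{\sh k}\in\A_w$. Put
\[
x^\sigma=x_0^{\sh\sigma_0}\sh\cdots\sh x_m^{\sh\sigma_m}=\sigma!\sum_{\nu(\eta)=\sigma}\eta,\qquad\sigma!=\prod_i\sigma_i!.
\]
Since $\sigma!\le|\sigma|!$, one has $b\succeq\omega(\sigma)x^\sigma$ for all $\sigma\ne0$. Hence $b^{\sh k}\succeq\omega(\sigma^1)\cdots\omega(\sigma^k)x^\sigma$ for nonzero $\sigma^j$ with sum $\sigma$. Now (M) follows from $|\sigma|!\le(m+1)^{|\sigma|}\sigma!$.

(2) Let $\sigma\to_k\tau$. Choose a word $\xi$ consisting of $k$ input letters and a word $\zeta$ such that
\begin{equation}\label{eq:words}
\nu(\xi\zeta)=\sigma,\qquad\nu(x_0^k\zeta)=\tau.
\end{equation}
If all components of $d$ equal $\one$, then $T_d$ substitutes $x_i+x_0$ for each input letter $x_i$. Therefore $(T_db^w_{1,1}[1],x_0^k\zeta)\ge w(\xi\zeta)$. By hypothesis $T_db^w_{1,1}\in\A_w^m$, and this gives $(\mathrm S_0)$.

(3) Apply Lemma~\ref{le:transfer} to $\Phi=J$ with $r=0$ and sum over $k$. In view of Lemma~\ref{le:LC}, condition (2) of Theorem~\ref{th:Lie} holds.
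\end{proof}

When the weight depends only on word length, $(\mathrm S_0)$ is automatic. The next result shows that (M) is then forced by the group property.

\begin{theorem}\label{th:length}
Let $w(\eta)=|\eta|!\,\omega_{|\eta|}$, where $(\omega_n)$ is any positive sequence with $\omega_0=1$. Then $G_w$ is a group, and hence a $C^0$-regular analytic Lie group, if and only if there is a $C$ such that
\begin{equation}\label{eq:length}
\omega_{n_1}\cdots\omega_{n_k}\le C^N\omega_N\quad\text{whenever }N=n_1+\cdots+n_k.
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency is a case of Theorem~\ref{th:symmetric}. Suppose $G_w$ is a group, and let $d\in\A_w$ be the first component of $J(\mathbf e_1\sum_n\omega_nx_1^{\sh n})$. Then $d=\sum_n\omega_n(x_1+x_0d)^{\sh n}$. Put $z_N=(d,x_0^N)/(N+1)!$, so that $0\le z_N\le KM^N\omega_N$ for some $K,M$. The shuffle homomorphism $f\mapsto\sum_N(f,x_0^N)t^N/N!$ yields
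\[
\sum_{N\ge0}(N+1)z_Nt^N=\sum_{n\ge0}\omega_nt^n\Big(\sum_{N\ge0}z_Nt^N\Big)^n.
\]
Thus $z_0=1$, and
\begin{equation}\label{eq:binary}
(n+A+B+1)\,z_{n+A+B}\ge\omega_nz_Az_B
\end{equation}
if $n\ge2$ and $A,B\geq0$, or if $n=1$ and $A=B=0$.

Parts equal to $0$ can be dropped from \eqref{eq:length}. Parts equal to $1$ can be merged in pairs at a total cost of at most $\max(1,\omega_1^2/\omega_2)^N$. So assume $n_j\ge2$ for $j<k$, and $n_k\ge1$. Arrange $1,\ldots,k$ in the binary tree in which $j$ has the children $2j$ and $2j+1$, as far as these do not exceed $k$. Let $N_j$ be the sum of the $n_i$ over the subtree rooted at $j$. Since $k$ is a leaf, \eqref{eq:binary} applies at every vertex and gives
\[
\omega_{n_1}\cdots\omega_{n_k}\le z_N\prod_{j=1}^k(1+N_j).
\]
At depth $h$ there are at most $2^h$ vertices, and their $N_j$ sum to at most $N$. From $\log(1+x)\le\sqrt x$ and the Cauchy--Schwarz inequality,
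\[
\sum_{j=1}^k\log(1+N_j)\le\sum_{2^h\le N}\sqrt{2^hN}\le4N.
\]
Hence $\omega_{n_1}\cdots\omega_{n_k}\le K(\ee^4M)^N\omega_N$.
\end{proof}

\begin{example}
Condition \eqref{eq:length} holds whenever $\omega_n^{1/n}$ is nondecreasing, however fast it grows. In the other direction, \eqref{eq:length} implies $\omega_N\ge(\omega_1/C)^N$. So $G_{LC}$ is the smallest group defined by a weight that depends only on word length.
\end{example}

\section{The exponential function of $G_w$}\label{sec:exp}

A Lie group is \emph{locally exponential} if its exponential function is a local diffeomorphism at $0$. This holds for all Banach Lie groups, but it does not follow from regularity \cite{Nee06}. For the groups $G_w$ the exponential function is injective by Lemma~\ref{le:formal}, so the issue is the growth of $\Log c$.

\subsection{An alternative for arbitrary weights}

\begin{theorem}\label{th:alternative}
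Let $w$ be a weight for which $G_w$ is a group. Then either the exponential function is an analytic diffeomorphism of $\A_w^m$ onto $G_w$, or its image has empty interior.
\end{theorem}

\begin{proof}
Suppose the image has an interior point, and let $M$ be so large that this point lies in $\delta+\A_{w,M}^m$. The sets
\[
Z_N=\{c\in\A^m_{w,M}:|(\Log c,\eta)|\le N^{|\eta|+1}w(\eta)\text{ for all }\eta\},\qquad N\in\N,
\]
are closed and cover a ball of this Banach space. By Baire's theorem some $Z_N$ contains a closed ball with center $c_0$ and radius $\rho>0$.

Let $c$ be a complex series with $\|c\|_{w,M}\le K$, and put $R=2(K+\|c_0\|_{w,M})/\rho$. Then $c=c_0+Rh_1+\ii Rh_2$ with real series $h_1,h_2$ of norm at most $\rho/2$. The polynomial
\[
(\lambda_1,\lambda_2)\mapsto(\Log(c_0+\lambda_1h_1+\lambda_2h_2)[i],\eta)
\]
has degree at most $|\eta|+1$ and is bounded by $N^{|\eta|+1}w(\eta)$ on $[-1,1]^2$. Bernstein's inequality gives $|p(\lambda)|\le(1+2|\lambda|)^{\deg p}\max_{[-1,1]}|p|$ for any polynomial $p$ in one variable and any $\lambda\in\C$. Applying it in each variable,
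\[
|(\Log c,\eta)|\le\big((1+2R)^2N\big)^{|\eta|+1}w(\eta).
\]
As $K$ and $M$ can be arbitrarily large, $\Log$ maps bounded sets to bounded sets. It is analytic on $\A_w^m$ by Lemma~\ref{le:Silva}(3).
\end{proof}

\subsection{The criterion for symmetric weights}

The formulas for logarithms and roots contain terms of both signs. In order to rule out cancellation, the argument will be perturbed at random. Let $h_w$ denote the random series in $\A^m_w$ for which the numbers $(h_w[i],\eta)/w(\eta)$ are independent and uniformly distributed on $[-1,1]$.

\begin{lemma}\label{le:random}
Let $w$ and $w'$ be symmetric weights, given by $\omega$ and $\omega'$, and let $w'$ satisfy $(\mathrm S_0)$. Fix $c\in\A^m$, $\epsilon>0$ and $\theta\in\K\setminus\Z$. If $P_\theta(c+\epsilon h_w)\in\A_{w'}^m$ with positive probability, then there is a $C$ such that
\[
k!\,\omega(\sigma)\le C^{|\sigma|}\omega'(\tau)\quad\text{whenever }\sigma\to_k\tau.
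\]
\end{lemma}

\begin{proof}
Put $g=c+\epsilon h_w$, $v=\Log g$ and $a=(g,\emptyset)\in\K^m$. In this proof $f_n$ denotes the part of a series $f$ supported on words of length $n$.

\textbf{Step 1:} \emph{Dependence on the longest words.}
Since $\Log$ is graded, $v_j$ depends only on $g_0,\ldots,g_j$, and $v_0=g_0$. By \eqref{eq:P}, $P_\theta(g)_n$ is a linear combination of terms $D_{v_{j_s}}\cdots D_{v_{j_1}}g_{j_0}$ with $j_0+\cdots+j_s=n$. Let $n\ge1$. The terms with $j_0=0$ vanish because $D_d\one=0$ for all $d$. In every other term, either $j_0=n$ or all indices are less than $n$. Hence
\begin{equation}\label{eq:top}
P_\theta(g)_n=\phi_\theta(D_{g_0})g_n+(\text{a function of }g_0,\ldots,g_{n-1}).
\end{equation}
By \eqref{eq:T}, $D_{g_0}$ is the derivation of the concatenation product with $x_0\mapsto0$ and $x_i\mapsto a_ix_0$ for $i\geq1$. Write $\phi_\theta(x)=\sum_k\beta_kx^k$. For $\xi=x_{i_1}\cdots x_{i_k}$ and $\zeta$ as in \eqref{eq:words} it follows that
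\begin{equation}\label{eq:slope}
(\phi_\theta(D_{g_0})(\xi\zeta),x_0^k\zeta)=\beta_k\,k!\,a_{i_1}\cdots a_{i_k}.
\end{equation}

\textbf{Step 2:} \emph{A probability estimate.}
Almost surely all $a_i$ are nonzero. So for some $N\in\N$ the event
\[
\min_i|a_i|\ge1/N,\qquad|(P_\theta(g),\eta)|\le N^{|\eta|+1}w'(\eta)\ \text{ for all }\eta
\]
has probability $p>0$. Let $\sigma\to_k\tau$ with $n=|\sigma|\ge1$. Condition on all the random coefficients except $U=(h_w[1],\xi\zeta)/w(\xi\zeta)$. By \eqref{eq:top} and \eqref{eq:slope}, $(P_\theta(g)[1],x_0^k\zeta)$ has the form $\alpha U+\alpha'$, and if $\min_i|a_i|\ge1/N$, then
\[
|\alpha|\ge\epsilon\,|\beta_k|\,k!\,N^{-n}\,n!\,\omega(\sigma).
\]
For $\alpha\neq0$ the probability that $|\alpha U+\alpha'|\le B$ is at most $B/|\alpha|$. Taking $B=N^{n+1}n!\,\omega'(\tau)$ gives
\begin{equation}\label{eq:beta}
p\,\epsilon\,|\beta_k|\,k!\,\omega(\sigma)\le N^{2n+1}\omega'(\tau).
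\end{equation}

\textbf{Step 3:} \emph{Removal of the factor $\beta_k$.}
The only poles of $\phi_\theta$ in $|x|<4\pi$ are $\pm2\pi\ii$. They are simple, with residues $r_\pm=\ee^{\pm2\pi\ii\theta}-1\ne0$. Thus
\[
\beta_k=-(2\pi\ii)^{-k-1}\big(r_++(-1)^{k+1}r_-\big)+O\big((3\pi)^{-k}\big).
\]
At least one of $r_+\pm r_-$ is nonzero, and $\beta_0=\theta$. So $|\beta_j|\ge|\theta|7^{-j}$ holds for $j=0$ and for all large $j$ of one parity. Consequently there is a $k_0$ such that every interval $[k-k_0,k]$, $k\geq0$, contains such an index $j\ge0$. Given $\sigma\to_k\tau$, choose $\sigma'$ with $\sigma\to_j\sigma'\to_{k-j}\tau$. Then \eqref{eq:beta} yields
\[
k!\,\omega(\sigma)\le n^{k_0}j!\,\omega(\sigma)\le\frac{n^{k_0}7^nN^{2n+1}}{p\,\epsilon\,|\theta|}\,\omega'(\sigma').
\]
An application of $(\mathrm S_0)$ for $w'$ to $\sigma'\to_{k-j}\tau$ completes the proof, the case $n=0$ being trivial.
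\end{proof}

\begin{theorem}\label{th:exponential}
Let $w$ be a symmetric weight satisfying {\rm(M)} and $(\mathrm S_0)$. The following are equivalent:
\begin{enumerate}
\item $w$ satisfies $(\mathrm S_1)$;
\item the exponential function is an analytic diffeomorphism of $\A_w^m$ onto $G_w$;
\item $G_w$ is locally exponential;
\item each element of some nonempty open subset of $G_w$ has a root of some order $r\ge2$ in $G_w$.
\end{enumerate}
If these conditions fail, then for every $c\in\A_w^m$ and $\epsilon>0$ the element $\delta+c+\epsilon h_w$ almost surely has no root of any order $r\ge2$ in $G_w$.
\end{theorem}

\begin{proof}
Assume (1), and let $c$ be a complex series with $|c|\preceq b^w_{K,M}$. Lemma~\ref{le:majorant}, together with Lemma~\ref{le:transfer} for $\Phi=\Exp$ and $r=1$, gives
\begin{align*}
|(\Log(c)[i],\eta)|&\le\sum_{k\ge0}k!\,(\Exp_k(b^w_{4K,M})[i],\eta)\\
&\le C^{2|\eta|}\omega(\nu(\eta))\,(\Exp(\bar b_{4K,M})[i],\eta)\\
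&\le C^{2|\eta|}\omega(\nu(\eta))\,(J(\bar b_{4K,M})[i],\eta).
\end{align*}
By Lemma~\ref{le:LC}, $\Log$ maps bounded subsets of $\A_w^m$ to bounded subsets. So (2) follows from Lemma~\ref{le:Silva}(3).

Clearly (2) implies (3). Every value of the exponential function has a square root, so (3) implies (4). If (1) fails, then Lemma~\ref{le:random} with $w'=w$ and $\theta=1/r$, $r=2,3,\ldots$, proves the last assertion. The values of $h_w$ lie in a fixed bounded set. Hence the elements without roots are dense, and (4) fails.
\end{proof}

For Gevrey weights these results give a complete classification, with no prior restriction on the orders.

\begin{corollary}\label{co:Gevrey}
Let $w(\eta)=\prod_{i=0}^m(|\eta|_{x_i}!)^{s_i}$ with $s_0,\ldots,s_m\in\R$. Then $G_w$ is a group if and only if $1\le s_i\le s_0$ for all $i\ge1$, and it is then a $C^0$-regular analytic Lie group. The exponential function of this group is an analytic diffeomorphism if $s_i+1\le s_0$ for all $i\ge1$. Otherwise its image has empty interior.
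\end{corollary}

\begin{proof}
The symmetric weight with $\omega(\sigma)=\prod_i(\sigma_i!)^{s_i-1}$ defines the same space as $w$. Testing $(\mathrm S_r)$ on $\nu(x_i^k)\to_k\nu(x_0^k)$ shows that it implies $s_i+r\le s_0$. Conversely, let $1\le s_i\le s_0-r$ for all $i\ge1$. Then (M) holds with $C=1$. If $\sigma\to_k\tau$ and $\kappa_i=\sigma_i-\tau_i$ for $i\geq 1$, then
\[
\sigma_i!\le2^{\sigma_i}\tau_i!\,\kappa_i!,\qquad\prod_{i\ge1}(\kappa_i!)^{s_i-1}\le(k!)^{s_0-1-r},\qquad k!\,\sigma_0!\le\tau_0!,
\]
and these inequalities give $(\mathrm S_r)$.

By Theorems~\ref{th:symmetric}, \ref{th:alternative} and~\ref{th:exponential}, it remains to show that $s_i\ge1$ for $i\ge1$ when $G_w$ is a group. In that case $T_bb\in\A_w^m$ for $b=b^w_{1,1}$. For all $k,q\geq1$ one has $b[1]\succeq(k!)^{s_i-1}x_i^{\sh k}$ and $T_bx_i\succeq(q!)^{s_i}x_0x_i^q$. The word $x_0^kx_i^{kq}$ has coefficient $k!\,(kq)!/(q!)^k$ in $(x_0x_i^q)^{\sh k}$. Evaluating $T_bb[1]$ at this word gives
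\[
\left(\frac{(kq)!}{(q!)^k}\right)^{1-s_i}\le KM^{k+kq}(k!)^{s_0-s_i}
\]
with $K,M$ independent of $k$ and $q$. Taking $kq$-th roots and letting $q\to\infty$ yields $k^{1-s_i}\le M$ for every $k$. Hence $s_i\ge1$.
\end{proof}

The locally convergent group corresponds to $s_0=\cdots=s_m=1$. It therefore lacks exactly one factorial in the drift letter, which is made precise next.

\begin{corollary}\label{co:LC}
No group $G_w$ whose weight depends only on word length is locally exponential, and in each of them the elements without any root of order $r\geq2$ are dense. For $G_{LC}$ the following hold in addition, where $\hat w(\eta)=|\eta|!\,|\eta|_{x_0}!$.
\begin{enumerate}
\item If $c\in\A_{LC}^m$, then $\Log c$ and all $P_\theta(c)$ belong to $\A_{\hat w}^m$.
\item Let $w'$ be a symmetric weight such that $G_{w'}$ is a group containing the square root of every element of some nonempty open subset of $G_{LC}$. Then $G_{\hat w}\subseteq G_{w'}$.
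\end{enumerate}
\end{corollary}

\begin{proof}
For such a group (M) holds by Theorem~\ref{th:length}, while $(\mathrm S_1)$ would require $k!\le C^k$. So Theorem~\ref{th:exponential} gives the first assertion. The weight $\hat w$ satisfies (M) and $(\mathrm S_1)$ with $C=1$, and $G_{LC}\subseteq G_{\hat w}$. This proves (1).

In (2), $w'$ satisfies $(\mathrm S_0)$ by Theorem~\ref{th:symmetric}. For $\delta+c$ in the open set and small $\epsilon$, Lemma~\ref{le:random} applies with $\omega=1$. Every $\tau$ admits a $\sigma$ with $\sigma\to_{\tau_0}\tau$. Hence $\tau_0!\le C^{|\tau|}\omega'(\tau)$ for all $\tau$, as claimed.
\end{proof}

\section{A bilinear system without convergent fractional iterates}\label{sec:bilinear}

The elements without roots found so far are random series of maximal growth. In this section the same behavior is established for the system
\[
\dot z=zu,\quad z(0)=1,\quad y=u+a+\lambda z.
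\]
Its generating series is $\delta+a\one+\lambda x_1^\ast$, where $x_1^\ast=\sum_{n\ge0}x_1^n$. This series has bounded coefficients and tends to $\delta$ in $G_{LC}$ as $a,\lambda\to0$.

\begin{theorem}\label{th:bilinear}
Let $a,\lambda\in\K\setminus\{0\}$ and $c=\mathbf e_1(a\one+\lambda x_1^\ast)$. Then $P_\theta(c)$ is locally convergent if and only if $\theta\in\Z$. In particular, $\delta+c$ has no root of order $r\geq2$ in $G_{LC}$, and $\Log c$ is not locally convergent.
\end{theorem}

\begin{proof}
Integer iterates lie in the group $G_{LC}$. For the converse, assume that $d=P_\theta(c)$ is locally convergent. By \eqref{eq:P} one may take $m=1$ and $\K=\C$. Write $z=x_1^\ast=\exp_{\sh}(x_1)$, where $\exp_{\sh}$ is the shuffle exponential. The idea is to extract from $c$ and $d$ two commuting power series in one variable which depend on a parameter, and then to place the parameter at a resonance. This is done in four steps.

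\textbf{Step 1:} \emph{Passage to multiplicative feedback.}
Let $\iota$ denote composition with $z$, that is,
\[
\iota\one=\one,\qquad\iota(x_0f)=x_0\,\iota f,\qquad\iota(x_1f)=x_0(z\sh\iota f).
\]
Then $L_1\iota=0$ and $L_0\iota f=\iota L_0f+z\sh\iota L_1f$. As for $T_d$, it follows that $\iota$ is a shuffle homomorphism. The derivation $Y=L_1L_0-L_0L_1$ satisfies
\begin{equation}\label{eq:Y}
Yz=0,\qquad Y\iota f=z\sh\iota L_1f,\qquad(L_0-Y)\iota f=\iota L_0f.
\end{equation}
Since $z$ is shuffle invertible, the kernel of $\iota$ is invariant under $L_0$ and $L_1$. It consists of proper series, so $\iota$ is injective.

For a proper series $b$ define, as in multiplicative feedback \cite{GE17},
\[
U_b\one=\one,\qquad U_b(x_0f)=x_0U_bf,\qquad U_b(x_1f)=x_1(\exp_{\sh}(b)\sh U_bf).
\]
The operator $U_b-I$ strictly increases word length. If $x_0g=\iota b$, then $T_gx_1=x_1+\iota b$, and so $T_gz=z\sh\iota\exp_{\sh}(b)$. Induction on words now gives $T_g\iota=\iota U_b$.

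Observe that $x_0c=\iota b^0$ for $b^0=ax_0+\lambda x_1$. Since $T_c$ commutes with left multiplication by $x_0$, \eqref{eq:P} shows that $x_0d=\iota b$, where from now on
\begin{equation}\label{eq:b}
b=\sum_{n\ge1}\binom{\theta}{n}(U_{b^0}-I)^{n-1}b^0.
\end{equation}
The operators $T_c$ and $T_d$ commute by Lemma~\ref{le:formal}. Therefore $U_{b^0}$ and $U_b$ commute.

\textbf{Step 2:} \emph{Reduction to series in one variable.}
Consider the shuffle homomorphism
\[
\Pi\colon\A\to\C[[s,y]],\qquad\Pi f=\sum_{n,p\ge0}(f,x_1^nx_0^p)\frac{y^ns^p}{n!\,p!}.
\]
It satisfies $\Pi(x_1f)=\int_0^y(\Pi f)(s,y')\,dy'$ and $\Pi(x_0f)=\int_0^s(\Pi f)(s',0)\,ds'$. For any proper $g$, induction on words and the chain rule give
\[
(\Pi U_gf)(s,y)=(\Pi f)(s,H_g(s,y)),\qquad H_g(s,y):=\int_0^y\ee^{(\Pi g)(s,y')}\,dy'.
\]
Set $H=H_b$ and $F=H_{b^0}=\ee^{as}(\ee^{\lambda y}-1)/\lambda$. Applying $\Pi$ to $U_{b^0}U_bx_1=U_bU_{b^0}x_1$ yields
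\begin{equation}\label{eq:commute}
H(s,F(s,y))=F(s,H(s,y)).
\end{equation}
Write $\Pi b=\sum_nB_n(s)y^n/n!$. The terms of \eqref{eq:b} with $n\ge2$ contribute nothing at $y=0$. So $B_0(s)=\theta as$, and $H=\ee^{\theta as}y+O(y^2)$.

\textbf{Step 3:} \emph{The series $B_n$ converge on a common disc.}
Let $b_n$ be the part of $b$ supported on words with exactly $n$ letters $x_1$. Put $f=x_0d$ and $f_n=\iota b_n$, so that $f=\sum_nf_n$, and $(f_n,\eta)=0$ if $n>|\eta|$. By assumption $|(f,\eta)|\le KM^{|\eta|}|\eta|!$ for some $K,M$.

The right shift $R$, given by $(Rg,\eta)=(g,\eta x_1)$, is a shuffle derivation with $Rz=z$ and $R(x_0g)=x_0Rg$. Hence $Rf_n=nf_n$. Fix a word $\eta$ of length $N\ge n$. Lagrange interpolation gives
\[
(f_n,\eta)=(Q(R)f,\eta),\qquad Q(x)=\prod_{0\le j\le N,\ j\ne n}\frac{x-j}{n-j}.
\]
For $j\le N$ one has $|(R^jf,\eta)|\le KM^{N+j}(N+j)!\le KM^NN!\,(2MN)^j$. Using $\binom Nn\le 2^N$ and $N^N\le3^NN!$, it follows that
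\[
|(f_n,\eta)|\le KM^NN!\,\frac{(2MN+N)^N}{n!\,(N-n)!}\le KM_1^NN!,\qquad M_1=6M(2M+1).
\]
The constant $M_1$ does not depend on $n$. By \eqref{eq:Y},
\[
Y^nf_n=z^{\sh n}\sh\iota L_1^nb_n=z^{\sh n}\sh\sum_{p\ge0}(b,x_1^nx_0^p)\,x_0^p.
\]
Since $Y^n$ is a signed sum of $2^n$ products of $2n$ left shifts,
\[
|(b,x_1^nx_0^p)|=|(Y^nf_n,x_0^p)|\le2^nKM_1^{2n+p}(2n+p)!.
\]
So every $B_n$ converges for $|s|<1/M_1$. The same is then true for the coefficient of each power of $y$ in $H$. Therefore \eqref{eq:commute} holds in $\C[[y]]$ for each fixed $s$ in this disc.

\textbf{Step 4:} \emph{Evaluation at a resonance.}
Choose $q\in\N$ so large that $s_0=2\pi\ii/(aq)$ lies in the disc, and put $\mu=\ee^{2\pi\ii/q}$. The entire function $F_0(y)=\mu(\ee^{\lambda y}-1)/\lambda$ commutes with the formal series $H_0(y)=H(s_0,y)=\alpha y+O(y^2)$, where $\alpha=\ee^{2\pi\ii\theta/q}$. As $F_0$ is not injective, its $q$-th iterate is not the identity. By the Leau--Fatou flower theorem \cite[\S10]{Mil06},
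\[
F_0^{\circ q}(y)=y+Ay^{jq+1}+O(y^{jq+2}),\qquad A\ne0,
\]
where $j\ge1$ is the number of cycles of immediate parabolic basins of $F_0$ at $0$. Each such cycle contains a critical value or a finite asymptotic value of $F_0$ \cite[Theorem 7]{Ber93}. The function $F_0$ has no critical points, and its only finite asymptotic value is $-\mu/\lambda$. Hence $j=1$. Comparing coefficients of $y^{q+1}$ in $F_0^{\circ q}\circ H_0=H_0\circ F_0^{\circ q}$ gives $A\alpha^{q+1}=A\alpha$. Thus $\ee^{2\pi\ii\theta}=\alpha^q=1$, and $\theta\in\Z$.

Finally, if $\Log c$ were locally convergent, then by Theorem~\ref{th:Lie} so would be $P_{1/2}(c)=\Exp(\frac12\Log c)$.
\end{proof}

Theorem~\ref{th:alternative} holds for every group $G_w$, whereas the criterion in Theorem~\ref{th:exponential} uses both symmetry and (M). This leaves the following question.
\smallskip

\noindent\textbf{Open problem}: Is there an explicit condition on $w$ that decides the alternative in Theorem~\ref{th:alternative} without these two hypotheses?

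\appendix
\section{Infinite-dimensional calculus}\label{app}

The conventions are those of \cite{Nee06} and \cite[Appendix A]{GPS}. A map on an open subset of a locally convex space is \emph{smooth} if it is continuous and all its iterated directional derivatives exist and are jointly continuous in the point and the directions. Over $\C$ such a map is called \emph{holomorphic} or \emph{complex analytic}. A map between real spaces is \emph{real analytic} if it has a holomorphic extension to an open subset of the complexification. If $E_\C$ is the complexification of $E$, then $C([0,1],E_\C)$ is that of $C([0,1],E)$. A Lie group is \emph{analytic} if its product and inverse are analytic. The following criterion is \cite[Lemma A.3]{BS16}. Its application to maps with polynomial coefficients is taken from \cite{BS16,GPS}.

\begin{lemma}\label{le:weak}
Let $E$ and $F$ be complex locally convex spaces with $F$ sequentially complete, and let $f\colon E\to F$ be continuous. If $\lambda\circ f$ is holomorphic for all $\lambda$ in a point separating family of continuous linear functionals on $F$, then $f$ is holomorphic.
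\end{lemma}

\end{document}
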